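# Multiplier Stabilization for Nonconvex and Mixed-Integer Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Lage, Sagastizábal and Solodov showed that penalizing the equality constraints of a quadratic program yields multiplier estimates with a minimal-norm property in the limit. Their assumptions force a unique solution and include a partial Mangasarian–Fromovitz condition. We determine the estimates for every feasible, linearly constrained quadratic program for which some penalized subproblem has a solution. The objective may be nonconvex, the solution set may be unbounded and, if the data are rational, some variables may be integer. For all small values of the penalty parameter $\beta$, the estimates given by global minimizers are exactly the values of finitely many rational curves. Each curve tends, with error $O(\beta)$, to the minimal-norm multiplier of an optimal solution at which this minimal norm is *largest*. Stationary points with penalized values bounded above also give minimal-norm multipliers, of stationary points of the original problem. For rational data, a limit is recovered exactly by rounding the estimate from one subproblem whose parameter has polynomial encoding length. The results are applied to two-stage stochastic programs.

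**Keywords** Multiplier stability · Penalty method · Nonconvex quadratic programming · Mixed-integer programming · Two-stage stochastic programming

**Mathematics Subject Classification** 90C20 · 90C11 · 90C26 · 90C31 · 90C15

## 1 Introduction and Motivation

A Lagrange multiplier that is to be used as a price should not depend on the solver that computed it. To single one out, Lage, Sagastizábal and Solodov [1] replace the constraint $Ax=b$ by the penalty $\|Ax-b\|^2/(2\beta)$, and take $(Ax-b)/\beta$ as the price.

Their main result, [1, Theorem 3.4], concerns quadratic programs on the nonnegative orthant. It assumes that the Hessian is positive definite on $\operatorname{Ker}A$, or that the problem is convex and satisfies the second-order sufficient condition. Either assumption makes the solution unique. It also assumes that $\operatorname{Im}A^\top$ meets the normal cone at the solution only at the origin. The conclusion holds along subsequences and comes without a rate. The limit is shown to be minimal among the multipliers that share a given multiplier for the sign constraints; when $A$ has full row rank, there is only one of those.

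Models with indivisible decisions or nonconvex costs often have several solutions, each with its own set of prices. This leads to the question:

*Which multiplier does the penalty scheme produce when all these assumptions are dropped?*

We answer it for feasible quadratic programs with linear constraints, allowing integer variables when the data are rational. Multipliers then refer to the problem with the integer variables fixed. The only other hypothesis of our main result, Theorem 3.2, is a recession condition that is *necessary* for the subproblems to have solutions. The theorem gives the estimates in closed form for small $\beta$, and shows that their limits solve a max–min problem. The scheme minimizes the norm over the multipliers of a solution, but it maximizes that norm over the solutions. No convergence or boundedness of the primal points is assumed.

In the convex continuous case the scheme is Tikhonov regularization of the dual, and convergence to the minimal-norm dual solution, when one exists, is classical; see [2] for more general penalties. For linear programs the limit is reached at a positive $\beta$ [3]. We claim no novelty for those two facts. Without convexity, the closest results known to us are local. The minimal-norm multiplier is identified as a direction of steepest improvement in [4], and rates under second-order sufficiency are given in [5]. Boundedness of the estimates along convergent primal subsequences is obtained from an error bound in [6]; see also [7]. For mixed-integer problems with linear or convex objectives, [8–10] study optimal values of augmented Lagrangian relaxations, and [9] bounds the size of exact weights for norm penalties. Those results do not describe multiplier estimates.

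Several of our tools come from earlier work. Splitting the optimality system into polyhedral pieces, with the objective constant on each piece of the stationary set, goes back to [11,12]. The use of rationality to separate integer assignments is in the spirit of [10,13].

Section 2 describes the pieces and determines when the subproblems are bounded below. Section 3 contains the convergence results and examples showing their limits. Section 4 treats two-stage stochastic programs.

## 2 A Polyhedral Analysis Perspective

Consider the problem

$$\min\ f(x):=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle\quad\text{s.t.}\quad x\in X,\ Ax=b, \tag{1}$$

where $H$ is any symmetric matrix, $A$ is any $m\times n$ matrix, and

$$X:=\{x\in\mathbb R^n: Bx\le a,\ Ex\in\mathbb Z^\ell\}.$$

The matrix $E$ extracts $\ell\ge0$ coordinates of $x$. The space $\mathbb R^m$ may carry any inner product. Its Gram matrix is counted among the data, and $A^\top$ denotes the adjoint.

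**Standing assumptions.** Problem (1) is feasible. If $\ell>0$, all the data are rational.

The optimal value and the solution set of (1) are denoted by $v$ and $\mathcal S$. For $z\in\mathbb Z^\ell$, let $X_z:=\{x\in X:Ex=z\}$. When $\ell=0$, the index $z$ takes a single, void, value. For a set $I$ of row indices of $B$, define

$$N_I:=\{B_I^\top\mu+E^\top\nu:\ \mu\ge0,\ \nu\in\mathbb R^\ell\},\qquad D_I:=\{d: B_Id=0,\ Ed=0\},$$

so that $N_I\subset D_I^\perp$. If $I(x)$ is the active set at $x\in X$, then $N_{I(x)}$ is the normal cone of $X_{Ex}$ at $x$. For every $x\in X$, feasible or not, put

$$\Lambda(x):=\{\pi\in\mathbb R^m:\ -\nabla f(x)-A^\top\pi\in N_{I(x)}\}.$$

A feasible $x$ is *stationary* for (1) if $\Lambda(x)\neq\emptyset$. Then $\Lambda(x)$ is its set of multipliers, and $\hat\pi(x)$ denotes the element of minimal norm. Since the constraints are linear, a minimizer of $f$ on $\{x\in X_z:Ax=b\}$ is stationary.

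For $\beta>0$, the subproblem and the multiplier estimate of [1] are

$$V(\beta):=\inf_{x\in X}\ F_\beta(x),\qquad F_\beta(x):=f(x)+\frac1{2\beta}\|Ax-b\|^2, \tag{2}$$

$$\pi^\beta:=\frac{Ax^\beta-b}{\beta}.$$

A point $x^\beta\in X$ is stationary for (2) if $\pi^\beta\in\Lambda(x^\beta)$. Every minimizer of $F_\beta$ on some $X_z$ has this property.

We use four classical results.

- *Frank–Wolfe* [14]. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.
- *Eaves* [15]. The function $f$ attains its minimum on a nonempty polyhedron if and only if every recession direction $d$ satisfies $\langle Hd,d\rangle\ge0$ and, in case of equality, $\langle\nabla f(x),d\rangle\ge0$ for all $x$ in the polyhedron.
- *Hoffman* [16]. For each matrix $G$ there is $\kappa$ such that $\operatorname{dist}(\zeta,\{\xi:G\xi\le h\})\le\kappa\max_i(G_i\zeta-h_i)_+$ for all $\zeta$, and all $h$ for which the set is nonempty.
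- *Meyer* [17]. For rational data and $X\ne\emptyset$, the set $\operatorname{conv}X$ is a rational polyhedron with recession cone $\{d:Bd\le0\}$.

Our first lemma makes the local conical structure of a polyhedron uniform over possibly infinitely many points.

**Lemma 2.1 (Uniform conical neighborhoods)** *Let $\Omega=\{\xi:G\xi\le h\}$ and let $\Theta$ be a set of points. Suppose that $\Theta$ is finite, or that $G,h$ are rational and, for some $N$, the coordinates of each $\theta\in\Theta$ have a common denominator at most $N$. Then there is $\delta>0$ such that, for all $\theta\in\Theta$ and $\|\zeta\|\le\delta$,*

$$\theta+\zeta\in\Omega\iff\theta\in\Omega\ \text{ and }\ G_i\zeta\le0\ \text{ whenever }G_i\theta=h_i .$$

*Proof* The nonzero numbers $|h_i-G_i\theta|$ have a lower bound $\tau>0$. In the rational case, $\tau=1/N$ works once each inequality is scaled to have integer coefficients. Choose $\delta$ so that $|G_i\zeta|<\tau$ for all $i$ and all $\|\zeta\|\le\delta$. An inequality with $G_i\theta\ne h_i$ then holds at $\theta+\zeta$ exactly when it holds at $\theta$. □

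The optimality system is covered by the polyhedra

$$\Gamma_I:=\{(x,\pi):\ Bx\le a,\ B_Ix=a_I,\ -\nabla f(x)-A^\top\pi\in N_I\}$$

and their slices $\Gamma_{I,z}:=\{(x,\pi)\in\Gamma_I:Ex=z\}$, $z\in\mathbb Z^\ell$. Indeed, $(x,\pi)\in\Gamma_{I,z}$ implies $x\in X$ and $\pi\in\Lambda(x)$. Conversely, $\pi\in\Lambda(x)$ implies $(x,\pi)\in\Gamma_{I(x),Ex}$. We call $(I,z)$ *admissible* if $\Gamma_{I,z}$ contains a pair $(\bar x,\bar\pi)$ with $A\bar x=b$.

**Lemma 2.2 (Multipliers and values on one piece)** *For each $I$ there are a subspace $L_I\subset\mathbb R^m$, with orthogonal projector $P_I$, and a self-adjoint operator $Q_I$, equal to zero if $H=0$, with the following properties.*

*(i) If $(x,\pi),(x',\pi')\in\Gamma_{I,z}$ and $u=A(x-x')$, then*

$$u\in L_I,\qquad P_I(\pi-\pi')=-Q_Iu,\qquad f(x)=f(x')-\langle\pi',u\rangle+\tfrac12\langle Q_Iu,u\rangle .$$

*(ii) If $(I,z)$ is admissible, then $w_{I,z}:=f(\bar x)$ and $p_{I,z}:=P_I\bar\pi$ are the same for all $(\bar x,\bar\pi)\in\Gamma_{I,z}$ with $A\bar x=b$. For every $(x,\pi)\in\Gamma_{I,z}$, with $u=Ax-b$,*

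$$u\in L_I,\qquad P_I\pi=p_{I,z}-Q_Iu,\qquad f(x)=w_{I,z}-\langle p_{I,z},u\rangle+\tfrac12\langle Q_Iu,u\rangle. \tag{3}$$

*(iii) For rational data there is $N$ such that, for each admissible pair, $w_{I,z}$ and the coordinates of $p_{I,z}$ have a common denominator at most $N$.*

*Proof* Define

$$\mathcal L:=\{(d,\eta):d\in D_I,\ Hd+A^\top\eta\in D_I^\perp\},\qquad L_I:=\{Ad:(d,\eta)\in\mathcal L\}.$$

Any two elements $(d,\eta),(d',\eta')$ of $\mathcal L$ satisfy

$$-\langle\eta,Ad'\rangle=\langle Hd,d'\rangle=-\langle\eta',Ad\rangle .$$

In particular, $Ad=0$ implies $P_I\eta=0$. Hence $Q_I(Ad):=-P_I\eta$ defines a linear operator on $L_I$. It is self-adjoint and satisfies $\langle Q_IAd,Ad\rangle=\langle Hd,d\rangle$, so it vanishes if $H=0$. Extend it by zero on $L_I^\perp$.

In item (i), the pair $(d,\eta):=(x-x',\pi-\pi')$ belongs to $\mathcal L$, which gives the first two relations. The third is the Taylor expansion of $f$ at $x'$, because $\langle\nabla f(x')+A^\top\pi',d\rangle=0$. Item (ii) follows from (i).

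For (iii), the set $\{(x,\pi)\in\Gamma_{I,z}:Ax=b\}$ is described by linear inequalities with an integer matrix independent of $z$ and an integer right-hand side. By Cramer's rule, applied to a minimal face, it contains a point whose coordinates have as common denominator either $1$ or a minor of that matrix. The claim follows, since $f$ and $P_I$ have rational coefficients and there are finitely many sets $I$. □

Thus, under the standing assumptions, *a bounded set contains only finitely many of the values $w_{I,z}$, or of the vectors $p_{I,z}$.* For $\ell=0$ this holds because there are finitely many pairs $(I,z)$.

**Lemma 2.3 (A quadratic minorant)** *If $\ell=0$, there is $\gamma\ge1$ such that $f(x)\ge-\gamma(1+\|Ax-b\|^2)$ for every $x\in X$ with $\Lambda(x)\neq\emptyset$.*

*Proof* With $I=I(x)$, the polyhedron $\{(x',\pi')\in\Gamma_I:Ax'=Ax\}$ is nonempty. Hoffman's bound, applied at the origin, gives a point in it with $\|x'\|\le\kappa'(1+\|Ax-b\|)$, where $\kappa'$ depends only on $I$ and the data. By Lemma 2.2(i), $f(x)=f(x')$. □

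Let $\mathcal R:=\{d:Bd\le0,\ Ad=0\}$. Our recession condition is:

$$\begin{gathered}\text{every } d\in\mathcal R \text{ satisfies } \langle Hd,d\rangle\ge0\text{ and, in case of equality,}\\ \langle\nabla f(x),d\rangle\ge0\ \text{ for all } x\in X.\end{gathered}\tag{R}$$

For $\ell=0$, this is Eaves' condition for (1), except that $x$ ranges over $X$ instead of the feasible set.

**Proposition 2.1 (Boundedness of the subproblems)** *Condition* (R) *holds if and only if $V(\beta)>-\infty$ for some $\beta>0$.*

*Proof* Assume (R), and first let $\ell=0$. Given $x\in X$, Eaves' theorem provides a minimizer $y$ of $f$ on $\{y\in X:Ay=Ax\}$, and $\Lambda(y)\ne\emptyset$. By Lemma 2.3,

$$f(x)\ge f(y)\ge-\gamma(1+\|Ax-b\|^2),$$

so $V(1/(2\gamma))\ge-\gamma$. If $\ell>0$, apply this argument to the polyhedron $\operatorname{conv}X$. It satisfies (R), by Meyer's theorem and because $\langle\nabla f(x),d\rangle$ is affine in $x$.

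Conversely, let $V(\beta)>-\infty$. Take $x\in X$ and $d\in\mathcal R$, with $d$ integer if $\ell>0$. For $k\in\mathbb N$ we have $x+kd\in X$ and

$$F_\beta(x+kd)=F_\beta(x)+k\langle\nabla f(x),d\rangle+\tfrac12k^2\langle Hd,d\rangle .$$

This proves (R) when $\ell=0$. When $\ell>0$, it proves the assertions in (R) for rational $d$. By density, $\langle Hd,d\rangle\ge0$ on all of $\mathcal R$.

It remains to consider $\ell>0$ and an arbitrary $d\in\mathcal R$ with $\langle Hd,d\rangle=0$. Let $Y:=\{e:Ae=0,\ B_ie=0\text{ whenever }B_id=0\}$. The points of $Y$ near $d$ lie in $\mathcal R$, on which $d$ minimizes the quadratic form. Hence $Hd\perp Y$. So $d$ belongs to the rational subspace $\{e\in Y:He\perp Y\}$, on which the form vanishes. Approximating $d$ by rational points of this subspace gives $\langle\nabla f(x),d\rangle\ge0$. □

Condition (R) clearly holds if $X$ is bounded, or if $\langle Hd,d\rangle>0$ on $\mathcal R\setminus\{0\}$. It also holds if $H$ is positive semidefinite and (1) has a solution. In that case the directions in question form the cone $\mathcal R\cap\operatorname{Ker}H$, on which $\langle\nabla f(x),d\rangle=\langle g,d\rangle$. Adding a generator of this cone to a solution, with integer generators if $\ell>0$, shows that $\langle g,d\rangle\ge0$.

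## 3 A Penalty Method Perspective

We begin with stationary points of the subproblems, which are what a local solver returns. The bound $F_\beta(x^\beta)\le\alpha$ below holds for any descent method started at a feasible point $x^0$, with $\alpha=f(x^0)$.

For a triple $t=(w,p,Q)$, with $w\in\mathbb R$, $p\in\mathbb R^m$ and $Q$ self-adjoint, define the rational functions

$$r_t(\beta):=(\mathrm{Id}+\beta Q)^{-1}p,\qquad\varphi_t(\beta):=w-\frac\beta2\langle p,r_t(\beta)\rangle .$$

**Theorem 3.1 (Estimates from stationary points)** *Suppose that $\ell=0$ or that* (R) *holds, and let $\alpha\in\mathbb R$. There are $\bar\beta>0$, $C>0$ and a finite, possibly empty, set $\mathcal T$ of triples $t=(w,p,Q)$, with $\bar\beta\|Q\|\le1/2$, such that the following holds for all $\beta\in(0,\bar\beta]$.*

*(i) If $x^\beta$ is stationary for* (2) *and $F_\beta(x^\beta)\le\alpha$, then $\pi^\beta=r_t(\beta)$ and $F_\beta(x^\beta)=\varphi_t(\beta)$ for some $t\in\mathcal T$. Moreover,* (1) *has a stationary point $\bar x$ with*

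$$E\bar x=Ex^\beta,\qquad f(\bar x)=w,\qquad\hat\pi(\bar x)=p,\qquad\|x^\beta-\bar x\|+\|\pi^\beta-p\|\le C\beta .$$

*(ii) For every $t\in\mathcal T$, subproblem* (2) *has a stationary point with estimate $r_t(\beta)$ and value $\varphi_t(\beta)$. Also, $(w,p)=(f(\bar x),\hat\pi(\bar x))$ for some stationary point $\bar x$ of* (1).

*Proof* By Lemma 2.3 or Proposition 2.1, there are $\beta_0,\gamma>0$ such that

$$F_{\beta_0}(y)\ge-\gamma\quad\text{for all }y\in X\text{ with }\Lambda(y)\neq\emptyset. \tag{4}$$

Let $x=x^\beta$ be as in (i), and write $\pi=\pi^\beta$, $u=\beta\pi$, $I=I(x)$ and $z=Ex$.

*Step 1: the formulas.* If $\beta\le\beta_0/2$, then $\alpha+\gamma\ge F_\beta(x)-F_{\beta_0}(x)\ge\|u\|^2/(4\beta)$. Hence

$$\beta\|\pi\|^2\le K:=4|\alpha+\gamma| . \tag{5}$$

Apply Lemma 2.1 to each of the polyhedra

$$U_J:=\{(Ey,Ay-b):(y,\eta)\in\Gamma_J\},$$

with $\Theta=\mathbb Z^\ell\times\{0\}$, and let $\delta$ be a common radius. Fix $\beta_1\in(0,\beta_0/2]$ such that $K\beta_1\le\delta^2$ and $\beta_1\|Q_J\|\le1/2$ for all $J$. From now on, $\beta\le\beta_1$.

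We have $(z,u)\in U_I$ and $\|u\|\le\delta$. Lemma 2.1 gives $(z,0)\in U_I$, so $(I,z)$ is admissible. Put $t=(w,p,Q):=(w_{I,z},p_{I,z},Q_I)$. By (3), $\pi=u/\beta\in L_I$, and therefore $\pi=p-\beta Q\pi$. This means $\pi=r_t(\beta)$. Again by (3),

$$F_\beta(x)=w-\beta\langle p,\pi\rangle+\frac\beta2\langle\beta Q\pi+\pi,\pi\rangle=\varphi_t(\beta). \tag{6}$$

*Step 2: only finitely many triples occur.* Since $\beta\|Q\|\le1/2$,

$$\tfrac12\|\pi\|^2\le\langle p,\pi\rangle\le\tfrac32\|\pi\|^2 .$$

It follows from (5) and (6) that $w\le\alpha+3K/4$. Also $w\ge-\gamma$, by (4) and the definition of $w_{I,z}$.

Suppose $\pi\ne0$, and let $u':=\delta\pi/\|\pi\|$. This is a positive multiple of $u$, so Lemma 2.1 gives $(z,u')\in U_I$. Take $(x',\pi')\in\Gamma_{I,z}$ with $Ax'-b=u'$. By (3) and (4),

$$-\gamma\le F_{\beta_0}(x')\le w-\frac\delta2\|\pi\|+\frac{\delta^2}2\Big(\|Q\|+\frac1{\beta_0}\Big).$$

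Consequently $\|\pi\|\le M$, for a constant $M$ independent of $x$, $z$ and $\beta$. Thus

$$\|p\|\le\tfrac32M,\qquad\|u\|\le M\beta,\qquad\|\pi-p\|\le M\|Q\|\beta. \tag{7}$$

As $w$ and $p$ are bounded, the triples obtained for $\beta\le\beta_1$ form a finite set $\mathcal T_1$.

*Step 3: a curve that occurs once persists.* Apply Lemma 2.1 to each of the polyhedra

$$\Omega_J:=\{(Ey,Ay-b,\eta):(y,\eta)\in\Gamma_J\},$$

taking for $\Theta$ the points $(z',0,p_{J,z'})$ with $(J,z')$ admissible. This is allowed by Lemma 2.2(iii), or by finiteness if $\ell=0$. Let $\delta'$ be a common radius. For $t\in\mathcal T_1$, put

$$\zeta_t(s):=\big(0,\ s\,r_t(s),\ r_t(s)-p\big).$$

This function is rational in $s$ and vanishes at $s=0$. Choose $\bar\beta\le\beta_1$ so that, for all $t\in\mathcal T_1$:

- $\|\zeta_t(s)\|\le\delta'$ on $(0,\bar\beta]$;
- for each row $G_i$ in the description of each $\Omega_J$, the function $G_i\zeta_t(s)$ is positive throughout, negative throughout, or identically zero on $(0,\bar\beta]$.

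Only finitely many rational functions are involved, so this is possible. Let $\mathcal T$ be the set of triples obtained for some $\beta\le\bar\beta$.

Now let $\beta\le\bar\beta$ and $\theta:=(z,0,p)$. Then $\theta+\zeta_t(\beta)=(z,u,\pi)\in\Omega_I$. By Lemma 2.1 and the constancy of the signs,

$$\theta\in\Omega_I\qquad\text{and}\qquad\theta+\zeta_t(s)\in\Omega_I\ \text{ for all }s\in(0,\bar\beta].$$

Hence, for each such $s$ there is $x(s)$ with

$$(x(s),r_t(s))\in\Gamma_{I,z},\qquad Ax(s)-b=s\,r_t(s). \tag{8}$$

This point is stationary for the subproblem with parameter $s$. Its value is $\varphi_t(s)$, by the computation in (6).

*Step 4: the limit has minimal norm.* Because $\theta\in\Omega_I$, the system

$$(y,\eta)\in\Gamma_I,\qquad Ey=z,\qquad Ay=b,\qquad\eta=p$$

has a solution. Its matrix depends only on $I$, and $(x,\pi)$ can violate only the last two equations. By Hoffman's bound and (7), there is a solution $(\bar x,p)$ with $\|x-\bar x\|+\|\pi-p\|\le C\beta$, for a uniform constant $C$. In particular, $p\in\Lambda(\bar x)$ and $f(\bar x)=w$.

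Let $\pi'\in\Lambda(\bar x)$ and $d:=x(s)-\bar x$. Then $d\in D_I$ and $\bar x+d\in X_z$. Therefore

$$\langle\nabla f(\bar x)+A^\top p,d\rangle=0\le\langle\nabla f(\bar x)+A^\top\pi',d\rangle .$$

By (8), this gives $\langle\pi'-p,r_t(s)\rangle\ge0$. Letting $s\to0$, we obtain $\langle\pi'-p,p\rangle\ge0$ for every $\pi'\in\Lambda(\bar x)$. Thus $p=\hat\pi(\bar x)$. Together with Step 3, this proves both items. □

For continuous problems, Theorem 3.1 requires nothing of (1) beyond feasibility. We now turn to global minimizers. Let $\Pi(\beta)$ be the set of all estimates $\pi^\beta$ given by solutions of (2).

**Theorem 3.2 (Convergence and selection of the multiplier estimates)** *Under the standing assumptions, subproblem* (2) *has a solution for some $\beta>0$ if and only if* (R) *holds. In that case $\mathcal S\ne\emptyset$, and there are $\bar\beta,C>0$, vectors $p_1,\dots,p_k$ and self-adjoint operators $Q_1,\dots,Q_k$, with $k\ge1$, such that the following holds.*

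*(a) For every $\beta\in(0,\bar\beta]$,*

$$\Pi(\beta)=\big\{(\mathrm{Id}+\beta Q_j)^{-1}p_j:\ j=1,\dots,k\big\}.$$

*(b) For every $\beta\in(0,\bar\beta]$ and every solution $x^\beta$ of* (2)*, there are $j$ and $\bar x\in\mathcal S$ with $E\bar x=Ex^\beta$, $\hat\pi(\bar x)=p_j$ and*

$$\|x^\beta-\bar x\|+\|\pi^\beta-p_j\|\le C\beta .$$

*(c) Each $p_j$ is the minimal-norm multiplier of a solution of* (1)*, and*

$$\|p_j\|=\rho:=\max_{x\in\mathcal S}\ \min_{\pi\in\Lambda(x)}\|\pi\| . \tag{9}$$

*In particular, the maximum is finite and attained. Moreover, $V(\beta)=v-\frac12\rho^2\beta+O(\beta^2)$ as $\beta\to0$.*

*Proof* Necessity of (R) follows from Proposition 2.1. Assume (R), and take $\beta_0$ with $V(\beta_0)>-\infty$. Then $v\ge V(\beta_0)$.

By the Frank–Wolfe theorem, $f$ attains its minimum on each nonempty set $\{x\in X_z:Ax=b\}$. The minimizer is stationary, so the minimum is one of the numbers $w_{I,z}$. These minima are bounded below and have no finite accumulation point. Hence there is a least one, and $\mathcal S\neq\emptyset$.

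Apply Theorem 3.1 with $\alpha=v$, and let $\beta\le\min\{\bar\beta,\beta_0\}$. On each nonempty $X_z$, the function $F_\beta\ge F_{\beta_0}$ attains its minimum, at a stationary point of (2). This minimum is at most $v$ whenever $X_z$ meets $\mathcal S$. Every such minimum that is at most $v$ equals $\varphi_t(\beta)$ for some $t\in\mathcal T$, by Theorem 3.1(i). Conversely, each $\varphi_t(\beta)$ is a value of $F_\beta$ on $X$, by Theorem 3.1(ii). Therefore $\mathcal T\ne\emptyset$, the infimum in (2) is attained, and

$$V(\beta)=\min_{t\in\mathcal T}\varphi_t(\beta).$$

Decrease $\bar\beta$, keeping $\mathcal T$ unchanged, so that $\bar\beta\le\beta_0$ and each rational function $\varphi_t-\varphi_{t'}$ has constant sign, possibly zero, on $(0,\bar\beta]$. The triples attaining the minimum are then the same for all $\beta\in(0,\bar\beta]$. Call them $(w_j,p_j,Q_j)$, $j=1,\dots,k$. The two items of Theorem 3.1 give the two inclusions in (a).

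We have $w_j=\lim_{\beta\to0}V(\beta)\le v$. As $w_j$ is the value of $f$ at a feasible point, $w_j=v$. The points $\bar x$ that Theorem 3.1 associates with these triples thus belong to $\mathcal S$. This proves (b) and the first assertion of (c). In addition, for each $j$,

$$V(\beta)=v-\tfrac12\|p_j\|^2\beta+O(\beta^2). \tag{10}$$

Finally, take any $x\in\mathcal S$, and let $I=I(x)$. The vector $\hat\pi(x)$ solves

$$\min_{\pi,\mu,\nu}\ \tfrac12\|\pi\|^2\quad\text{s.t.}\quad\nabla f(x)+A^\top\pi+B_I^\top\mu+E^\top\nu=0,\quad\mu\ge0 .$$

The optimality conditions of this problem provide $d\in\mathbb R^n$ with

$$Ad=\hat\pi(x),\qquad Ed=0,\qquad B_Id\le0,\qquad\langle\mu,B_Id\rangle=0,$$

where $\mu$ is optimal. Taking the inner product of the constraint with $d$ yields $\langle\nabla f(x),d\rangle=-\|\hat\pi(x)\|^2$. For small $\beta$, we have $x+\beta d\in X$, and so

$$V(\beta)\le F_\beta(x+\beta d)=v-\tfrac12\|\hat\pi(x)\|^2\beta+\tfrac12\langle Hd,d\rangle\beta^2. \tag{11}$$

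Comparison with (10) gives $\|\hat\pi(x)\|\le\|p_j\|$. Since $p_j=\hat\pi(\bar x)$ for some $\bar x\in\mathcal S$, this proves (9). □

Define the set of max–min multipliers

$$\Pi^*:=\{\hat\pi(x):\ x\in\mathcal S,\ \|\hat\pi(x)\|=\rho\}.$$

**Corollary 3.1 (Full and finite convergence)** *Let* (R) *hold.*

*(i) If $\Pi^*=\{\pi^*\}$, then $\|\pi^\beta-\pi^*\|\le C\beta$ for all $\beta\in(0,\bar\beta]$ and all solutions of* (2)*. If $\mathcal S=\{\bar x\}$, then $\|x^\beta-\bar x\|+\|\pi^\beta-\hat\pi(\bar x)\|\le C\beta$.*

*(ii) If $H=0$, then $\Pi(\beta)=\Pi^*$ for all $\beta\in(0,\bar\beta]$.*

*Proof* Item (i) follows from Theorem 3.2(b) and (c). If $H=0$, all the $Q_j$ vanish. Hence $\Pi(\beta)=\{p_1,\dots,p_k\}\subset\Pi^*$ and $V(\beta)=v-\frac12\rho^2\beta$. If $x\in\mathcal S$ and $\|\hat\pi(x)\|=\rho$, then (11) shows that $x+\beta d$ solves (2) for small $\beta$. Its estimate is $\hat\pi(x)$, which is therefore one of the $p_j$. □

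Item (i) contains [1, Theorem 3.4]. Either second-order hypothesis of that theorem implies (R), by the comments after Proposition 2.1, and makes the solution unique. The partial Mangasarian–Fromovitz condition and the monotonicity of the parameters are not needed. The whole family $\pi^\beta$ converges with error $O(\beta)$, and so do the multipliers $\nabla f(x^\beta)+A^\top\pi^\beta$ of the sign constraints. The limit has minimal norm in the entire set $\Lambda(\bar x)$.

When the $p_j$ differ, the price still depends on which minimizer is returned. For continuous problems, a generic reference price removes this ambiguity.

**Corollary 3.2 (A unique limit for almost every reference price)** *Let $\ell=0$ and let* (R) *hold. For $\lambda\in\mathbb R^m$, let $x^\beta$ minimize $F_\beta(x)+\langle\lambda,Ax-b\rangle$ on $X$. For almost every $\lambda$, the estimates $\lambda+(Ax^\beta-b)/\beta$ converge, with error $O(\beta)$, to a multiplier that does not depend on the choice of the $x^\beta$.*

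*Proof* Adding $\langle\lambda,Ax-b\rangle$ to $f$ preserves $\mathcal S$ and (R), and replaces $\Lambda(x)$ by $\Lambda(x)-\lambda$. By Theorem 3.2, the convex function

$$\psi(\lambda):=\max_{x\in\mathcal S}\tfrac12\operatorname{dist}(\lambda,\Lambda(x))^2$$

is finite everywhere. Each of the finitely many limits $\pi^*$ is the projection of $\lambda$ onto $\Lambda(x)$, for some $x$ attaining this maximum. Thus $\lambda-\pi^*\in\partial\psi(\lambda)$. The limits coincide wherever $\psi$ is differentiable, which is almost everywhere. □

For rational data, the passage to the limit can be replaced by rounding.

**Theorem 3.3 (Exact recovery from one subproblem)** *There is a polynomial $\chi$ with the following property. Let* (1) *have rational data of encoding length $\sigma$, let* (R) *hold, and write $\chi=\chi(\sigma)$. Then Theorem 3.2 holds with $\bar\beta=2^{-\chi}$ and $C=2^\chi$.*

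*Moreover, if $\beta\le2^{-3\chi-2}$ and $x^\beta$ solves* (2)*, then rounding each coordinate of $\pi^\beta$ to the nearest fraction with denominator at most $2^\chi$ gives exactly one of the $p_j$.*

*Proof* Call a rational object *short* if its encoding length is bounded by a polynomial in $\sigma$. Call a number *moderate* if its absolute value is at most $2^{\mathrm{poly}(\sigma)}$. Call a polyhedron short if it is described by short inequalities, however many. All these polynomials are independent of the instance. We use the following standard facts.

- Determinants and basic solutions of linear systems with short data are short [18, Chap. 3].
- A polyhedron is short if and only if it is generated by short points and directions [18, Theorem 10.2]. So images and preimages under short affine maps are short.
- A system with short rows has a moderate Hoffman constant [18, Sect. 10.4].
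- The polyhedron $\operatorname{conv}X$ is short, and (1) has a short feasible point [19, Sect. 4.8].

It follows that $N_I$, $\Gamma_I$, $U_I$, $\Omega_I$, $P_I$ and $Q_I$ are short. So are the sets $\Gamma_I$ built from $\operatorname{conv}X$ in the proof of Proposition 2.1. Hence $\gamma$ and $1/\beta_0=2\gamma$ are moderate. The value $v$ lies between $-\gamma$ and the value at a short feasible point, so $\alpha=v$ and $K$ are moderate.

The bound $N$ in Lemma 2.2(iii) is moderate, since it comes from minors of order at most $n+m$. The proof of Lemma 2.1 then makes $1/\delta$ and $1/\delta'$ moderate. The same follows for $1/\beta_1$, $M$ and $C$ in the proof of Theorem 3.1. Each $w$ and $p$ occurring in $\mathcal T_1$ has moderate size and moderate denominators, so the triples are short. By the estimates in (7), the requirement $\|\zeta_t(s)\|\le\delta'$ holds for $s\le2^{-\mathrm{poly}(\sigma)}$.

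The remaining requirements on $\bar\beta$ concern the signs of $G_i\zeta_t(s)$ and $\varphi_t(s)-\varphi_{t'}(s)$. Multiply these functions by the relevant determinants $\det(\mathrm{Id}+sQ)$, which are positive for $0<s\le\beta_1$. The results are polynomials of degree at most $2m+1$ with short coefficients. By Cauchy's root bound, such a polynomial is identically zero or has no root in $(0,2^{-\mathrm{poly}(\sigma)}]$. This proves the first assertion.

Enlarge $\chi$ so that the denominators of the $p_j$ are at most $2^\chi$, and the bound in Theorem 3.2(b) gives an error of at most $2^\chi\beta$ in each coordinate. Distinct fractions with such denominators differ by at least $2^{-2\chi}$. For $\beta\le2^{-3\chi-2}$, the error is less than half of that. □

Theorem 3.3 bounds the size of the parameter. It does not bound the work needed to solve (2), which is NP-hard in general.

**Example 3.1 (Limits of the results)**

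(i) *The rate is sharp.* For $\min\{x+x^2/2:x=0\}$ with $X=\mathbb R$, we have $\pi^\beta=-1/(1+\beta)$ and $\hat\pi=-1$.

(ii) *The maximum in* (9) *cannot be replaced by a minimum.* Minimize $x_1x_2$ subject to $x_2=0$, with $X=[0,1]\times\mathbb R$. Every feasible point is optimal, and $\Lambda(x)=\{-x_1\}$. The only solution of (2) is $(1,-\beta)$. Thus $\pi^\beta=-1$, although the solution $(0,0)$ has multiplier $0$.

(iii) *Several curves can occur.* For the same problem with $X=[-1,1]\times\mathbb R$, we have $\Pi(\beta)=\{-1,1\}$.

(iv) *Solvability of* (1) *does not imply* (R). For the same problem with $X=\mathbb R^2$, we have $v=0$ and $V(\beta)=-\infty$ for all $\beta$.

(v) *The level bound in Theorem 3.1 is needed.* Minimize $x_1x_2$ subject to $x_2=1$, with $X=\mathbb R^2_+$. Condition (R) holds. The point $(2/\beta,0)$ is stationary for (2), with $\pi^\beta=-1/\beta$.

(vi) *Rationality is needed when $\ell>0$.* Let $X=\{(y,z)\in[0,1]\times\mathbb Z_+^2:y\le z_1\}$, and minimize $-y$ subject to $z_1-\sqrt2z_2=0$. Condition (R) holds and $v=0$. However, $V(\beta)=-1$ for every $\beta$, and the infimum is not attained.

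## 4 Application to Two-Stage Stochastic Programming

Given scenarios $s=1,\dots,S$ with probabilities $\omega_s>0$, consider

$$\begin{cases}\min\ \langle c,x_1\rangle+\sum_{s=1}^S\omega_s\langle q^s,x_2^s\rangle\\ \text{s.t. }\ x_1\ge0,\quad x_2^s\ge0,\quad Tx_1+Wx_2^s=h^s,\quad s=1,\dots,S.\end{cases}\tag{12}$$

Some components of $x_1$ and of the $x_2^s$ may be required to be integer. In that case the data, including the probabilities, are assumed rational.

### 4.1 The Prices Selected

Give the space of residuals the inner product $\sum_s\omega_s\langle u^s,\tilde u^s\rangle$. Then (2) is the scenario-wise penalization of [1, Sect. 4.1], with estimates

$$\pi^{\beta,s}=\frac{Tx_1^\beta+Wx_2^{\beta,s}-h^s}{\beta}.$$

The squared norm of a multiplier is its second moment $\mathbb E\|\pi\|^2$. At a solution $x$, the set $\Lambda(x)$ is the dual solution set of the linear program obtained by fixing the integer variables. Up to the sign convention, these are the prices proposed in [20] for markets with indivisibilities.

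**Corollary 4.1 (Exact stabilized prices)** *Suppose that* (12) *has a solution. For all sufficiently small $\beta$, the estimates given by solutions of the subproblem are exactly the prices of least second moment at those optimal decisions for which this least second moment is largest. If all optimal decisions have the same integer part, the estimate is a single vector, independent of the small parameter $\beta$ and of the solution chosen.*

*Proof* Since $H=0$ and a solution exists, (R) holds, and Corollary 3.1(ii) applies. By linear programming duality, $\Lambda(x)$ is the same for all solutions with the same integer part. □

Neither uniqueness of the decision nor relatively complete recourse is required. Without integer variables, this is the classical exactness property [3].

### 4.2 An Illustrative Example

Take one scenario and two plants, with commitments $z_i\in\{0,1\}$ and outputs $0\le y_i\le2z_i$. Minimize

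$$(y_1+2z_1)+(2y_2+z_2)\quad\text{s.t.}\quad1-y_1-y_2=0 .$$

The optimal cost is $3$. It is attained by running the first plant alone, at price $1$, and by running the second alone, at price $2$.

For $\beta\le1/6$, the minima of $F_\beta$ for $z=(1,0)$, $(0,1)$, $(1,1)$ and $(0,0)$ are, respectively,

$$3-\frac\beta2,\qquad3-2\beta,\qquad4-\frac\beta2,\qquad\frac1{2\beta}.$$

The subproblem therefore commits the second plant and returns $\pi^\beta=2$, as (9) predicts. A small shortfall in supply saves more where the marginal cost is higher, and this saving breaks the tie between the two decisions.

## Conclusions

For feasible quadratic programs with linear constraints, continuous or mixed-integer with rational data, we have described the multiplier estimates of the penalty scheme for all small parameters, whenever the subproblems can be solved. They follow finitely many rational curves and approach minimal-norm multipliers with error $O(\beta)$.

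Across solutions the scheme prefers large prices: among the optimal decisions, it picks one whose smallest price is largest in norm. This effect is absent when the solution is unique or the problem is convex and continuous. It should be taken into account when the method is used to price nonconvex or discrete models.
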